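# How Convex Is the Condition Number of the Augmented Block of a Saddle Point System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the condition number of $A+wBB^T$, $w>0$, for a nonsingular saddle point matrix with positive semidefinite (1,1) block $A$ and an $n\times m$ block $B$, $m<n$. Golub, Greif, and Varah proved convexity in $w$ when $B$ is a single column. We show that in general the function is convex up to the Kantorovich factor $(\kappa(B)+1)^2/(4\kappa(B))$. This factor is best possible for every $B$ and every nullity of $A$ below $m$, whereas for nullity $m$ the function is convex. More generally, we find the optimal factor for lines of positive definite matrices in any singular or definite symmetric direction, and we characterize all symmetric directions along which the condition number is always convex. A linear space of such directions has dimension at most $n$. For $n\ge3$, equality occurs only when a single row and column vary in some orthonormal basis.

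**Key words.** saddle point systems, augmented Lagrangian, condition number, convexity, Kantorovich inequality, Radon–Hurwitz numbers

**AMS subject classifications.** 15A12, 15A42, 65F35

## 1. Introduction

Let

$$\mathcal H=\begin{pmatrix}A&B\\ B^T&0\end{pmatrix}$$

be a real saddle point matrix, with $A$ of order $n$ and $B$ of size $n\times m$. Our standing assumptions are that $1\le m<n$, that $A$ is symmetric positive semidefinite, and that $\mathcal H$ is nonsingular. Then $B$ has full column rank and the nullity of $A$ is at most $m$. For a positive definite weight $W$, the matrices

$$M(W)=A+BWB^T,\qquad S(W)=B^TM(W)^{-1}B \tag{1.1}$$

are positive definite. They are the two blocks of the preconditioner of Golub, Greif, and Varah [6], who propose choosing $W$ so that the spectral condition number $\kappa(M(W))$ is small.

In the proof of [6, Theorem 3.4] it is shown that $\kappa(A+wbb^T)$ is a *convex* function of $w$, for positive definite $A$ with simple extreme eigenvalues. This is unexpected, since $\kappa$ is not convex on the positive definite cone. The authors go on to recommend augmenting with all the columns of $B$, and so it is natural to ask how much of the convexity survives. The question matters whenever condition numbers are averaged, for example when one parameter must serve several systems. A sum of convex functions is convex, but a sum of unimodal functions can have separated local minima (Example 5.1).

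Later work has dealt with other forms of convexity. Maréchal and Ye [12] prove that $\kappa$, which is quasiconvex, is also strongly pseudoconvex. Lu and Pong [11] recast its minimization over a convex set as a convex program, and Beltrán et al. [2] study convexity along the geodesics of a condition metric. Exact minimizers are known for a free diagonal block [3] and for free updates of given rank [7]. For nonsymmetric matrices of order at least three, Iwaniec [9] showed that convexity fails even along rank-1 lines; see also [8]. To our knowledge, neither the symmetric directions of convexity nor the size of the failure in other directions has been determined.

For a symmetric matrix $E$, let $J(E)$ be the smallest constant $J$ such that

$$\kappa\big((1-t)M_0+tM_1\big)\le J\,\big[(1-t)\kappa(M_0)+t\kappa(M_1)\big] \tag{1.2}$$

for all $t\in[0,1]$ and all positive definite $M_0,M_1$ that differ by a multiple of $E$. Thus $J(E)\ge1$, and the observation of [6] amounts to $J(bb^T)=1$. Our main result is a formula for $J(E)$ for every singular $E$. Since $m<n$, it covers every direction in which $M(W)$ can move. In particular,

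$$J(BB^T)=\frac{(\sigma_1+\sigma_m)^2}{4\sigma_1\sigma_m}, \tag{1.3}$$

where $\sigma_1$ and $\sigma_m$ are the extreme singular values of $B$.

In section 2 we prove the formula and characterize the directions with $J(E)=1$. Section 3 applies it to the blocks (1.1). Section 4 treats joint convexity in several parameters. Examples are given in section 5 and conclusions in section 6.

## 2. The condition number along a line

Denote the Kantorovich constant by

$$\mathcal K(s)=\frac{(s+1)^2}{4s}.$$

It is increasing for $s\ge1$, and $\mathcal K(1)=1$. Given positive definite $M_0,M_1$ and $t\in[0,1]$, we write

$$\bar t=1-t,\qquad M_t=\bar tM_0+tM_1,\qquad u_t=\lambda_{\max}(M_t),\qquad \ell_t=\lambda_{\min}(M_t),$$

and $\kappa_t=u_t/\ell_t$. We also set $\bar\ell=\bar t\ell_0+t\ell_1$ and $\bar\kappa=\bar t\kappa_0+t\kappa_1$. Recall that $u_t$ is convex and $\ell_t$ is concave in $t$. The eigenvalues of $E$ are $e_1\ge\dots\ge e_n$, and $e_+$ is the smallest positive one, if there is any.

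### 2.1. Two lemmas

We first dispose of a case in which there is no loss.

**Lemma 2.1.** *If $(\ell_1-\ell_0)(\kappa_1-\kappa_0)\le0$, then $\kappa_t\le\bar\kappa$.*

*Proof.* By convexity of $u_t$ and concavity of $\ell_t$,

$$\kappa_t\le\frac{\bar t\ell_0\kappa_0+t\ell_1\kappa_1}{\bar\ell}=\bar\kappa+\frac{t\bar t(\ell_1-\ell_0)(\kappa_1-\kappa_0)}{\bar\ell}.\qquad ∎$$

In the remaining case concavity of $\ell_t$ is not enough. The next lemma shows that $\ell_t$ must bend by a definite amount whenever its total increase lies in the spectral gap $(0,e_+)$ of $E$.

**Lemma 2.2.** *Suppose that $\ell_0<\ell_1$ and that $E=M_1-M_0$ satisfies $e_n\le0$. Then $e_1>0$, $u_0-\ell_1\ge-e_n$, and*

$$Z=\frac{u_0+e_+-\ell_1}{u_0-\ell_0}$$

*is positive. For every $Y\in(0,Z]$,*

$$\ell_t\ge\frac{\bar t\ell_0+tY\ell_1}{\bar t+tY}. \tag{2.1}$$

*Proof.* Weyl's inequalities give $\ell_1\le\ell_0+e_1$ and $\ell_1\le u_0+e_n$, which prove the first assertions. Let $\Delta=\ell_1-\ell_0$. The right-hand side of (2.1) equals

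$$h(Y)=\bar\ell+\frac{t\bar t\Delta(Y-1)}{\bar t+tY},$$

and it is nondecreasing in $Y$. If $Z\le1$, then (2.1) follows from $\ell_t\ge\bar\ell$. We therefore assume $Z>1$, that is, $\Delta<e_+$.

Let $x$ be an eigenvector of $M_t$ for $\ell_t$, and let $\mathcal P$ be the span of the eigenvectors of $E$ with positive eigenvalues. Both $\mathcal P$ and $\mathcal P^\perp$ are nontrivial, so there are unit vectors $q_1\in\mathcal P$ and $q_2\in\mathcal P^\perp$ whose span contains $x$. With $Q=[q_1,q_2]$ we have

$$Q^TEQ=\operatorname{diag}(e,-d),\qquad e\ge e_+,\quad d\ge0 .$$

The matrices $R_i=Q^TM_iQ-\ell_iI$, $i=0,1$, are positive semidefinite, and

$$R_1-R_0=\operatorname{diag}(e-\Delta,\,-d-\Delta).$$

Let $R=\bar tR_0+tR_1$. Since the determinant is a quadratic form on $2\times2$ matrices,

$$\det R=\bar t\det R_0+t\det R_1-t\bar t\det(R_1-R_0)\ge t\bar t\,\Delta(e-\Delta).$$

On the other hand, $R=Q^TM_tQ-\bar\ell I$. Its smaller eigenvalue is $\ell_t-\bar\ell\ge0$, because $x$ is in the range of $Q$. Its larger eigenvalue is at most $u_0+te-\bar\ell$. Hence

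$$\ell_t\ge\bar\ell+\frac{t\bar t\,\Delta(e-\Delta)}{u_0+te-\bar\ell}=h\Big(\frac{u_0+e-\ell_1}{u_0-\ell_0}\Big)\ge h(Z)\ge h(Y).\qquad ∎$$

### 2.2. The optimal constant

Suppose that $E$ is not definite, so that $e_1\ge0\ge e_n$. Define

$$s_+(E)=\sqrt{\frac{e_1-e_n}{e_+-e_n}},\qquad s(E)=\max\{s_+(E),\,s_+(-E)\}, \tag{2.2}$$

with $s_+(E)=1$ if $E$ has no positive eigenvalue. Both $s(E)$ and $J(E)$ are unchanged when $E$ is multiplied by a nonzero scalar.

**Theorem 2.3.** *Let $E$ be symmetric.*

1. *If $E$ is not definite, then $J(E)\le\mathcal K(s(E))$.*
2. *If $E$ is singular, then $J(E)=\mathcal K(s(E))$.*
3. *If $E$ is positive definite, then $J(E)=J(-E)=\kappa(E)$.*

*Proof of statement 1.* By Lemma 2.1, after exchanging $M_0$ and $M_1$ if necessary, we may assume $\ell_1>\ell_0$ and $\kappa_1>\kappa_0$. Rescale $E$ so that $E=M_1-M_0$, and put

$$X=\frac{u_1}{u_0},\qquad Y=\min\{X,Z\},$$

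with $Z$ as in Lemma 2.2. That lemma and convexity of $u_t$ give

$$\kappa_t\le\frac{u_0(\bar t+tX)(\bar t+tY)}{\bar t\ell_0+tY\ell_1}.$$

Since $\bar\kappa=u_0(\bar t/\ell_0+tX/\ell_1)$, the Cauchy–Schwarz inequality yields

$$(\bar t\ell_0+tY\ell_1)\,\bar\kappa\ge u_0\big(\bar t+t\sqrt{XY}\big)^2 .$$

Therefore $\kappa_t/\bar\kappa\le\psi(t)$, where

$$\psi(t)=\frac{(\bar t+tX)(\bar t+tY)}{(\bar t+t\sqrt{XY})^2}=1+\frac{t\bar t(\sqrt X-\sqrt Y)^2}{(\bar t+t\sqrt{XY})^2}.$$

From $(\bar t+t\sqrt{XY})^2\ge4t\bar t\sqrt{XY}$ we obtain the classical two-point Kantorovich inequality

$$\psi(t)\le\mathcal K\big(\sqrt{X/Y}\big),\quad\text{with equality at } t=\frac1{1+\sqrt{XY}}. \tag{2.3}$$

It remains to bound $X/Y$. The assumption $\kappa_1>\kappa_0$ means that $X\ell_0>\ell_1$. Also $u_1\le u_0+e_1$, and $g=u_0-\ell_1$ satisfies $g\ge-e_n$. Hence

$$\frac XZ=\frac{u_1-X\ell_0}{g+e_+}\le\frac{u_1-\ell_1}{g+e_+}\le\frac{g+e_1}{g+e_+}\le\frac{e_1-e_n}{e_+-e_n}.$$

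Thus $1\le X/Y\le s(E)^2$, and the statement follows.

*Proof of statement 2.* We may assume $s(E)=s_+(E)>1$, so that $e_1>e_+>0$. In a suitable orthonormal basis, $E=\operatorname{diag}(e_+,0)\oplus E'$, where $E'$ has largest eigenvalue $e_1$. Fix $u>-e_n$ and set

$$X=1+\frac{e_1}u,\qquad Y=1+\frac{e_+}u,\qquad \tau=\frac{e_+}{\sqrt{XY}-1}.$$

Then $0<\tau<u$, because $\sqrt{XY}>Y$. For $\varepsilon>0$ let

$$N=\begin{pmatrix}u&\varepsilon\sqrt{u-\tau}\\ \varepsilon\sqrt{u-\tau}&\varepsilon^2\end{pmatrix},\qquad M_t=(N\oplus uI)+tE. \tag{2.4}$$

The leading $2\times2$ block of $M_t$ is positive definite, with determinant $\varepsilon^2(\tau+te_+)$. Its larger eigenvalue tends to $u+te_+$ as $\varepsilon\to0$. The trailing block is positive definite and independent of $\varepsilon$, with largest eigenvalue $u+te_1$. Consequently

$$\lim_{\varepsilon\to0}\varepsilon^2\kappa_t=\frac{(u+te_1)(u+te_+)}{\tau+te_+}=\frac{u^2}{\tau}\big(\bar t+t\sqrt{XY}\big)\psi(t). \tag{2.5}$$

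As $\psi(0)=\psi(1)=1$, it follows that $\kappa_t/\bar\kappa\to\psi(t)$. By the equality case of (2.3), $J(E)\ge\mathcal K(\sqrt{X/Y})$. Finally, $X/Y\to s_+(E)^2$ as $u\downarrow-e_n$.

*Proof of statement 3.* As before, we may assume $\ell_1>\ell_0$ and $\kappa_1>\kappa_0$. After a positive rescaling, $E=M_1-M_0$. Then

$$\kappa_t\le\frac{u_0+te_1}{\ell_0+te_n}\le\max\{\kappa_0,\kappa(E)\}\le\kappa(E)\,\bar\kappa .$$

Conversely, take $M_0=\varepsilon^2I$, $M_1=M_0+E$, and $t=\varepsilon$. As $\varepsilon\to0$ we have $\kappa_t\to\kappa(E)$ and $\bar\kappa\to1$. ∎

The presence of a null space has a large effect. If the nonzero eigenvalues of a positive semidefinite $E$ have extreme ratio $c\gg1$, then $J(E)=c$ when $E$ is nonsingular, but $J(E)\approx\sqrt c/4$ when $E$ is singular.

**Corollary 2.4.** *The condition number is convex on every segment of positive definite matrices parallel to a symmetric matrix $E$ if and only if $E$ has at most one distinct positive eigenvalue and at most one distinct negative eigenvalue.*

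*Proof.* If the eigenvalue condition holds, then either $E$ is a multiple of $I$ or $s(E)=1$, and Theorem 2.3 gives $J(E)=1$.

Otherwise we may assume $e_1>e_+>0$. Choose $\eta\in(1,e_1/e_+)$. In an eigenbasis of $E$, let $M_0$ be diagonal, with entry $1$ at one position of $e_+$, entry $\eta$ at one position of $e_1$, and all other diagonal entries in $(1,\eta)$. For small $|t|$,

$$\kappa(M_0+tE)=\frac{\eta+te_1}{1+te_+}=\frac{e_1}{e_+}-\frac{e_1/e_+-\eta}{1+te_+}, \tag{2.6}$$

which is strictly concave. ∎

## 3. The blocks of the preconditioner

We now fix a positive definite matrix $W_0$ and consider the weights $W=wW_0$, $w>0$.

### 3.1. The augmented (1,1) block

Let

$$f(w)=\kappa(A+wBW_0B^T),\qquad s=\kappa(BW_0^{1/2}),$$

where the condition number of a rectangular matrix is the ratio of its extreme singular values. For $W_0=I$ we have $s=\kappa(B)$.

**Theorem 3.1.** *Under the standing assumptions, the following hold.*

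1. *There is a convex function $\hat f$ on $(0,\infty)$ with $\hat f\le f\le\mathcal K(s)\hat f$.*
2. *For every $B$, every $W_0$, and every $k\in\{0,\dots,m-1\}$, no constant smaller than $\mathcal K(s)$ has this property for all $A$ of nullity $k$.*
3. *If $A$ has nullity $m$, then $f$ is convex.*

*Proof of statement 1.* The matrix $E=BW_0B^T$ is singular and positive semidefinite, and $s(E)=s$. Let $\hat f$ be the greatest convex minorant of $f$. In one variable, $\hat f(w)$ is the infimum of $\bar tf(w_0)+tf(w_1)$ over all convex combinations $w=\bar tw_0+tw_1$ [15, Corollary 17.1.5]. By Theorem 2.3, each of these values is at least $f(w)/\mathcal K(s)$.

*Proof of statement 2.* We may assume $s>1$. If $\hat f\le f\le C\hat f$ with $\hat f$ convex, then $f$ satisfies (1.2) with constant $C$. It therefore suffices to reproduce the limit (2.5) with a matrix $A$ of nullity $k$.

Write $E=\operatorname{diag}(e_+,0)\oplus E''\oplus0_{n-m-1}$, where $E''$ is positive definite of order $m-1$ and has largest eigenvalue $e_1$. Take $N$ from (2.4) with $u=1$, put $w_0=1/e_1$, and define

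$$A=\big(N-w_0\operatorname{diag}(e_+,0)\big)\oplus D\oplus I_{n-m-1}.$$

Here $D$ is diagonal, with $k$ diagonal entries equal to $0$ and $m-1-k$ equal to $\varepsilon$.

The first block of $A$ has determinant $\varepsilon^2(\tau-e_+/e_1)$. This is positive, since $e_+/\tau=\sqrt{XY}-1<X-1=e_1$. Thus $A$ is positive semidefinite with nullity $k$. Its null space lies in the range of $B$, so $\mathcal H$ is nonsingular.

The matrix $A+(w_0+t)E$ has the same leading $2\times2$ block as $M_t$ in (2.4). As $\varepsilon\to0$, its remaining eigenvalues stay bounded away from zero, and the largest of them tends to $1+te_1$. Hence $\varepsilon^2f(w_0+t)$ has the limit (2.5), in which now $X/Y=(1+e_1)/(1+e_+)$.

The same construction applies to $\gamma E$ for any $\gamma>0$, since this only rescales $w$. It gives

$$C\ge\mathcal K\left(\sqrt{\frac{1+\gamma e_1}{1+\gamma e_+}}\right),$$

and letting $\gamma\to\infty$ yields $C\ge\mathcal K(s)$.

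*Proof of statement 3.* We use the additive form of the inverse that is available for maximal nullity; cf. Estrin and Greif [4]. Write $A=FF^T$ with $F$ of size $n\times(n-m)$. The square matrix $G=[F,\ BW_0^{1/2}]$ is nonsingular because $GG^T=M(W_0)$. Since $A+wE=G\operatorname{diag}(I,wI)G^T$, we have

$$(A+wE)^{-1}=V_0+w^{-1}V_1$$

for fixed positive semidefinite matrices $V_0,V_1$. Therefore

$$f(w)=\max_{\|x\|=\|y\|=1}\big(x^TAx+w\,x^TEx\big)\big(y^TV_0y+w^{-1}y^TV_1y\big).$$

Each product is a nonnegative combination of $1$, $w$, and $1/w$, so the maximum is convex. ∎

The weight $(B^TB)^{-1}$ is mentioned in [6], with a reference to Fletcher [5], as one possible choice. Since $s=1$ exactly when $W_0^{1/2}B^TBW_0^{1/2}$ is a multiple of $I$, Theorem 3.1 singles it out.

**Corollary 3.2.** *Fix $B$ and $k<m$. The function $f$ is convex for every $A$ of nullity $k$ satisfying the standing assumptions if and only if $W_0$ is a multiple of $(B^TB)^{-1}$.*

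We add two remarks. First, a nonzero semidefinite weight $W_0=LL^T$, with $L$ of full column rank and $M(W_0)$ positive definite, is covered by applying Theorem 3.1 to $BL$ with the identity weight. Second, convexity can fail only to the right of a minimizer $w_*$ of $f$. Indeed, on $(0,w_*]$ the function $f$ is nonincreasing by quasiconvexity and the smallest eigenvalue is nondecreasing, so Lemma 2.1 applies.

### 3.2. The Schur complement

The second block is governed by the definite case of Theorem 2.3.

**Proposition 3.3.** *For $w_0,w_1>0$ and $w=\bar tw_0+tw_1$,*

$$\kappa(S(wW_0))\le\kappa(W_0)\big[\bar t\,\kappa(S(w_0W_0))+t\,\kappa(S(w_1W_0))\big].$$

*For every $B$ and $W_0$, the constant $\kappa(W_0)$ is the smallest one valid for all positive definite $A$.*

*Proof.* For positive definite $A$ we have $S(W)^{-1}=S(0)^{-1}+W$ [6, section 2.2]. Assume $w_0\le w_1$, and apply this identity with $M(w_0W_0)$ in place of $A$. It shows that $S(wW_0)^{-1}$ is affine on $[w_0,w_1]$ with derivative $W_0$. The bound now follows from statement 3 of Theorem 2.3.

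For sharpness, let $\Pi$ be the orthogonal projector onto the null space of $B^T$. For any positive definite $T$, the choice $A=BTB^T+\Pi$ gives $S(wW_0)^{-1}=T+wW_0$. Every closed segment of positive definite matrices parallel to $W_0$ lies on such a ray. ∎

Thus the condition numbers of both blocks are convex in $w$ for all $A$ precisely when $W_0$ and $B^TB$ are multiples of the identity.

## 4. Convexity in several parameters

A linear space $\mathcal V$ of symmetric $n\times n$ matrices will be called a *convexity space* if $\kappa$ is convex on the positive definite part of every translate $M+\mathcal V$, $M$ symmetric. By Corollary 2.4, this means that no element of $\mathcal V$ has two distinct nonzero eigenvalues of the same sign.

We use two facts from perturbation theory [10, Chapter II]. The eigenvalues of a symmetric matrix that depends analytically on a real parameter can be labeled so as to be analytic. Their derivatives at a multiple eigenvalue are the eigenvalues of the derivative of the matrix, compressed to the eigenspace.

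**Lemma 4.1.** *Let $\mathcal V$ be a convexity space with $\dim\mathcal V\ge2$. Then the maximal rank in $\mathcal V$ is an even number $2p$, and every element of $\mathcal V$ is orthogonally similar to $\alpha I_p\oplus(-\beta I_p)\oplus0$ for some $\alpha,\beta\ge0$.*

*Proof.* The indefinite elements form an open subset of $\mathcal V$. It is nonempty, since $\mathcal V$ contains a nonzero matrix of trace zero. The elements of maximal rank are dense, so some indefinite $E_0\in\mathcal V$ has maximal rank. Let it have $p$ positive and $q$ negative eigenvalues.

For $F\in\mathcal V$ independent of $E_0$, consider the analytic eigenvalues of $E(\theta)=\cos\theta\,E_0+\sin\theta\,F$. Near $\theta=0$ the $p$ positive ones coincide, the $q$ negative ones coincide, and the others vanish by maximality of the rank. These identities persist for all $\theta$. The spectrum thus consists of $p$ copies of $\alpha(\theta)$, $q$ copies of $-\beta(\theta)$, and zeros, with $\alpha(0),\beta(0)>0$.

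If $\alpha\beta<0$ somewhere, then $\alpha$ and $-\beta$ have the same sign on an interval. They are then equal there and hence everywhere, which is false at $\theta=0$. So $\alpha\beta\ge0$ throughout. Since $E(\theta)\neq0$, the sum $\alpha+\beta$ never vanishes, and therefore $\alpha,\beta\ge0$ for all $\theta$. Counting positive eigenvalues at $\theta=\pi$ gives $p=q$, and $\theta=\pi/2$ gives the assertion for $F$. ∎

For $r=2^{4a+b}c$ with $c$ odd and $0\le b\le3$, the Radon–Hurwitz number is $\rho(r)=8a+2^b$. There exist $\rho(r)$ orthogonal matrices $Q_i$ of order $r$ with $Q_i^TQ_j+Q_j^TQ_i=0$ for $i\ne j$ [14]. By Adams's theorem on vector fields on spheres, a space of real $r\times r$ matrices whose nonzero elements are all invertible has dimension at most $\rho(r)$ [1].

**Theorem 4.2.**

1. *A convexity space of dimension at least 2 and maximal rank $2p$ has dimension at most $n-p+1$. In particular, every convexity space has dimension at most $n$.*
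2. *For $1\le p\le n/2$, the bound $n-p+1$ is attained if and only if $p\le\rho(n-p)$.*
3. *For $n\ge3$, the convexity spaces of dimension $n$ are exactly the spaces $\{vz^T+zv^T:z\in\mathbb R^n\}$ with $v\neq0$.*

*Proof of statement 1.* Let $E_0\in\mathcal V$ have rank $2p$. Let $\alpha_0$ be its positive eigenvalue and $U$ the corresponding $p$-dimensional eigenspace. For $F\in\mathcal V$ and small $t$, this eigenvalue does not split in $E_0+tF$. The compression of $F$ to $U$ is therefore $\varphi(F)I$ for a linear functional $\varphi$, and $\varphi(E_0)\ne0$. The kernel $\mathcal V'$ of $\varphi$ has codimension one, and its elements map $U$ into $U^\perp$.

Suppose that $Fx=0$, with $F\in\mathcal V'$ and $0\ne x\in U$. Then $\alpha_0$ is an eigenvalue of $E_0+tF$ for every real $t$, so it is the only positive one. Thus $\lambda_{\max}(E_0+tF)=\alpha_0$ for all real $t$, which forces $F=0$. Hence, for each nonzero $x\in U$, the map

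$$\mathcal V'\to U^\perp,\qquad F\mapsto Fx, \tag{4.1}$$

is injective, and $\dim\mathcal V'\le n-p$.

*Proof of statement 2.* If equality holds, the maps (4.1) form a $p$-dimensional space of square matrices of order $n-p$, invertible for $x\neq0$. So $p\le\rho(n-p)$.

Conversely, if $p\le\rho(n-p)$, put $L(z)=[Q_1z,\dots,Q_pz]$ for $z\in\mathbb R^{n-p}$. Then $L(z)^TL(z)=\|z\|^2I_p$. The matrices

$$\begin{pmatrix}aI_p&L(z)^T\\ L(z)&0\end{pmatrix},\qquad a\in\mathbb R,\quad z\in\mathbb R^{n-p}, \tag{4.2}$$

form a space of dimension $n-p+1$ and maximal rank $2p$. As in [13], their nonzero eigenvalues are roots of a single quadratic, here $\nu^2-a\nu-\|z\|^2$. Its two roots are never both positive or both negative.

*Proof of statement 3.* Up to orthogonal similarity, the stated spaces are (4.2) with $p=1$. Conversely, $\dim\mathcal V=n$ forces $p=1$, so every element has at most one positive and one negative eigenvalue, counted with multiplicity. What remains is the classical description of linear spaces of reducible quadratic forms, whose short proof we include.

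Both this inertia property and the desired conclusion are invariant under congruence. We may therefore write $E_0$ and a general element $F$ as

$$E_0=\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad F=\begin{pmatrix}a&b&g^T\\ b&c&h^T\\ g&h&H\end{pmatrix}.$$

For small $t$, the Schur complement of the leading $2\times2$ block of $E_0+tF$ vanishes:

$$tH-t^2(gh^T+hg^T)+O(t^3)=0 .$$

Hence $H=0$, and $g=0$ or $h=0$. A vector space is not the union of two proper subspaces, so we may assume $h=0$ for all $F$.

If also $g=0$ for all $F$, then $\dim\mathcal V\ge3$ would give $I_2\oplus0\in\mathcal V$, which has the wrong inertia. Thus $g\ne0$ on a dense subset of $\mathcal V$. The $3\times3$ principal minors $-cg_j^2$ vanish, so $c=0$ on that subset and hence on $\mathcal V$. Every $F$ is therefore supported in the first row and column, and comparing dimensions completes the proof. ∎

In particular, the condition number of a positive definite matrix is jointly convex in the entries of any one row, varied together with the corresponding column. For the diagonal weights considered in [6, section 3], by contrast, convexity is confined to one parameter at a time.

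**Corollary 4.3.** *Let $\mathcal W$ be a linear space of symmetric $m\times m$ matrices. Suppose that, for every positive definite $A$, the function $\kappa(M(W))$ is convex on the positive definite part of every translate of $\mathcal W$. Then $\dim\mathcal W\le m$. If $\mathcal W$ consists of diagonal matrices, then $\dim\mathcal W\le1$.*

*Proof.* The counterexample (2.6) is local, and any positive definite $M_0$ equals $A+\delta BB^T$ with $A$ positive definite and $\delta>0$. Hence every element of $B\mathcal WB^T$ satisfies the eigenvalue condition of Corollary 2.4. Restricting these matrices to the range of $B$ and applying Theorem 4.2 gives $\dim\mathcal W\le m$.

Suppose now that $\mathcal W$ is diagonal and $\dim\mathcal W\ge2$. By Lemma 4.1 and Sylvester's law of inertia, every nonzero element is either indefinite of rank $2p$ or semidefinite of rank $p$. A generic element is nonzero on the union of all the supports, so this union has $2p$ indices.

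Choose a nonzero $D_1\in\mathcal W$ that vanishes at one of these indices, and a nonzero $D_2\in\mathcal W$ that vanishes at an index in the support of $D_1$. Both are semidefinite of rank $p$, and we may take them positive semidefinite. Their supports differ, so $D_1+D_2$ is semidefinite of rank greater than $p$, a contradiction. ∎

## 5. Examples

All values below are obtained in closed form.

*Example 5.1.* Let

$$B=\begin{pmatrix}3&0\\0&1\\0&0\end{pmatrix},\qquad A_1=\operatorname{diag}(0,2,9),\qquad A_2=\operatorname{diag}(0,8,90),$$

and $f_i(w)=\kappa(A_i+wBB^T)$. On $[1,7]$ we have $f_1(w)=9w/(2+w)$ and $f_2(w)=90/(8+w)$.

| $w$ | 1 | 4 | 7 |
|---|---|---|---|
| $f_1$ | 3 | 6 | 7 |
| $f_2$ | 10 | 7.5 | 6 |
| $f_1+f_2$ | 13 | 13.5 | 13 |

Convexity thus fails already for two orthogonal columns. The sum tends to infinity at both ends of $(0,\infty)$, so it has a local minimizer on each side of $w=4$. With the weights $w(B^TB)^{-1}$, every such sum is convex by Theorem 3.1.

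*Example 5.2.* For the same $B$, the optimal constant is $\mathcal K(3)=4/3$. It is approached by

$$A=\begin{pmatrix}0&0&0\\0&8&\sqrt6\,\varepsilon\\0&\sqrt6\,\varepsilon&\varepsilon^2\end{pmatrix},\qquad \lim_{\varepsilon\to0}\varepsilon^2\kappa(A+wBB^T)=\frac{9w(8+w)}{2+w}\quad(w\ge1).$$

The limit equals 27 at $w=1$ and 72 at $w=4$, and its asymptotic slope is 9. As $w_1\to\infty$, the value at $w=4$ of the chord over $[1,w_1]$ tends to 54, and $72/54=4/3$.

*Example 5.3.* For the `genhs28` matrix of [6, Example 4.1], $B^TB$ is a Toeplitz matrix whose symbol $14+16\cos\theta+6\cos2\theta$ has range $[8/3,36]$. Hence $\kappa(B)^2\le13.5$, and $\kappa(A+wBB^T)$ is within a factor $1.49$ of a convex function of $w$. The same bound holds for any other (1,1) block satisfying the standing assumptions.

## 6. Conclusions

We have determined how the rank-1 convexity found in [6] extends to general augmentation. For semidefinite $A$, nonsingular $\mathcal H$, and $m<n$, the worst possible departure of $\kappa(A+wBW_0B^T)$ from convexity is exactly the Kantorovich constant of $BW_0^{1/2}$. There is no departure when $A$ has nullity $m$. Among positive definite weights, only the multiples of $(B^TB)^{-1}$ give convexity for every $A$. Joint convexity for every $A$ is possible in at most $m$ parameters of the weight, and in only one if the weight is varied diagonally.

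For nonsingular indefinite $E$, we have bounded $J(E)$ and characterized when it equals 1, but we have not found its exact value. Such directions do not arise from augmentation when $m<n$.
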